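\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Global convergence to strict equilibrium via hedging]
{Global exponential convergence to strict equilibrium via hedging with signed steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The hedge (exponential weights) algorithm converges exponentially fast to a strict Nash equilibrium when it starts close to one. We show that the choice of step-size alone can make this convergence global. We give a random step-size schedule, independent of the game and of the history of play, under which hedge converges almost surely to a strict equilibrium in every generic game that has a pure equilibrium and at least three players. This holds from every initialization, at an exponential rate, and under observation noise of any finite variance. In this schedule a player sometimes pauses and occasionally takes negative steps. For an arbitrary nondegenerate game we determine the outcome: the profiles played infinitely often form a minimal set closed under best replies to \emph{signed} beliefs. No schedule whose cumulative step grows faster than logarithmically can guarantee escape from such a set, even if it is tailored to the game. Within that class of schedules, neither the third player nor the negative steps can be dispensed with. A variant of the method also has $O(\sqrt T\log T)$ regret.
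\end{abstract}

\maketitle

%======================================================================
\section{Introduction}
\label{sec:intro}

Suppose that a generic game has a Nash equilibrium in pure strategies, and that its players learn from noisy payoff observations with the hedge algorithm \cite{FS99}. Can they be sure of reaching a pure equilibrium, wherever they start? If not, which games stand in the way?

Cohen, H\'eliou and Mertikopoulos \cite{CHM16} answered the local form of the first question. They considered hedge with a variable step-size $\gamma_t$ and showed that, from a neighborhood of a strict equilibrium and with high probability, it converges at the rate $\exp(-a\sum_{j\le t}\gamma_j)$. Their global theorem needs the equilibrium to be ``globally strict'', which forces it to be unique. In the decentralized networks that motivate this work, however, the players do not know where the equilibria are and cannot arrange to start near one. The restriction is also real: with the usual step-sizes, play can be attracted to a face of the strategy space that contains no pure equilibrium \cite{RW95,BM23}.

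We remove the restriction by changing only the step-sizes. Time is divided into blocks, and in each block every player multiplies the cumulative step $\tau_i(t)=1+\sum_{j<t}\gamma_i(j)$ by an independent random factor. The factor sometimes equals $1$, so that the player pauses, and is occasionally below $1$, so that the steps are negative. The whole schedule can be drawn before play begins, with no knowledge of the payoffs, the number of players or the noise level.

Our main result is that, \emph{in every generic game with at least three players and a pure equilibrium, hedge then converges to a strict equilibrium with probability one, from every initialization, at the rate $\exp(-\Theta(\tau_i(t)))$.} The same is true of generic polymatrix games on any connected network with at least three nodes and equally many actions per node.

This follows from a description of the long-run outcome in every nondegenerate game. Negative steps turn a player's scores into payoffs against a belief that may have negative weights. We show that play ends up in a minimal product set that contains all best replies to such beliefs; we call these sets \emph{traps}. Conversely, a trap retains play with positive probability under every schedule with $\tau_i(t)/\log t\to\infty$. Our game-independent schedule therefore succeeds in every nondegenerate game in which any such schedule does. Finally, a dimension count shows that, in a generic game with a pure equilibrium and three or more players, the only minimal traps are the strict equilibria. With two players this fails on an open set of games.

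\medskip
\noindent\textit{Related work.}
The local theory of \cite{CHM16} has been completed in several directions. Giannou, Vlatakis-Gkaragkounis and Mertikopoulos showed that an equilibrium is stochastically asymptotically stable under noisy regularized learning exactly when it is strict, and found the local rates for many kinds of feedback \cite{GVM21a,GVM21b}. The stable faces are those closed under better replies \cite{RW95,BM23,CLM25,ALM26}. The global results that we know of require special structure, such as a potential \cite{HCM17}, variational stability \cite{MZ19} or strong coordination \cite{DGR24}. In general games, even the measure of the basin of a strict equilibrium can be noncomputable \cite{Hir26}.

No uncoupled stationary rule with one period of recall finds a pure equilibrium in every generic game that has one \cite{HMC06}, although best-response dynamics with inertia succeeds in most such games with many players \cite{JSST26}. Procedures with more memory can do better by searching and testing for equilibrium, or by switching between content and discontent states \cite{HMC06,You09,Bab12}. In our main theorem the players perform no test of any kind: their scores are linear in their observations, with weights fixed in advance. The way in which one dissatisfied player unsettles the others does, however, recall the role of interdependence in Young's work \cite{You09}.

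The idea of using negative, player-specific steps comes from Shugart and Altschuler \cite{SA25}, who used them to make gradient descent-ascent converge in convex-concave problems. Like theirs, our argument relies on the failure of different players' updates to commute. Traps are a signed analogue of the curb sets of Basu and Weibull \cite{BW91}, and Theorem~\ref{thm:traps} parallels Hurkens' theorem that best replies to finite memories lead to a minimal curb set \cite{Hur95}.

\medskip
\noindent\textit{Organization of the paper.}
Section~\ref{sec:prelims} defines traps and describes them in generic games. Section~\ref{sec:hedge} presents the algorithm and the feedback model. Section~\ref{sec:results} states the results and then proves them, and Section~\ref{sec:conclusions} discusses what remains open. Appendix~\ref{app:aux} contains the genericity argument and the martingale estimates.

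%======================================================================
\section{Preliminaries}
\label{sec:prelims}

There are $N\ge2$ players. Player $i$ has a finite action set $S_i$ with $|S_i|\ge2$ and a payoff function $u_i\colon S=\prod_jS_j\to\R$. The \emph{payoff vector} of player $i$ at the profile $s$ is
\[
v_i(s)=\big(u_i(a;s_{-i})\big)_{a\in S_i}.
\]
It does not depend on $s_i$. The game \emph{has no ties} if every $v_i(s)$ has distinct entries. In that case every pure Nash equilibrium $s^*$ is \emph{strict}, that is,
\[
\Delta_i:=\min_{a\neq s_i^*}\big[u_i(s^*)-u_i(a;s^*_{-i})\big]>0\quad\text{for all }i.
\]
A \emph{polymatrix game} on a graph has payoffs $u_i(s)=\sum_{j\sim i}u_{ij}(s_i,s_j)$, with one table $u_{ij}$ for each ordered pair of neighbors. For vectors, $|\cdot|$ denotes the maximum norm.

A nonempty product set $B=\prod_iB_i\subseteq S$ is a \emph{trap} if, for every $i$ and every $a\notin B_i$, there are a probability vector $\lambda^{ia}$ on $B_i$ and a constant $c_{ia}>0$ such that
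\begin{equation}
\label{eq:trap}
u_i(a;s_{-i})=\sum_{b\in B_i}\lambda^{ia}_b\,u_i(b;s_{-i})-c_{ia}\qquad\text{for all }s\in B.
\end{equation}
The set $S$ is a trap, so minimal traps exist. A singleton is a trap exactly when it is a strict equilibrium. A trap contains all best replies to its own profiles.

With ``$\le$'' in place of ``$=$'', condition \eqref{eq:trap} describes curb sets for correlated beliefs. Equality corresponds to beliefs of arbitrary sign. A \emph{signed belief} on $\Cl\subseteq S$ is a vector $\mu\in\R^{\Cl}$ with $\sum_s\mu(s)=1$. We put $v_i(\mu)=\sum_s\mu(s)v_i(s)$ and
\[
E_i(\Cl)=\{a\in S_i:\ a\text{ is the unique maximizer of }v_i(\mu)\text{ for some signed belief }\mu\text{ on }\Cl\}.
\]
Every trap satisfies $E_i(B)\subseteq B_i$ for all $i$. We call a game \emph{nondegenerate} if it has no ties and, conversely, every nonempty product set with this property is a trap.

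\begin{proposition}
\label{prop:generic}
Consider either the space of all games with given action sets, or the space of polymatrix games on a given connected graph with the same number of actions for every player. Outside a closed set of measure zero:
\begin{enumerate}
\item[(a)] the game is nondegenerate;
\item[(b)] if $N\ge3$ and the game has a pure equilibrium, its minimal traps are exactly its strict equilibria.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:aux}. From now on, a \emph{generic} game is a game of either kind that lies outside this exceptional set.

%======================================================================
\section{Learning via hedging}
\label{sec:hedge}

Fix block lengths $n_0,n_1,\ldots\in\mathbb N$ and a probability law $\nu$ on $(0,\infty)$. Let $t_0=1$ and $t_{k+1}=t_k+n_k$. Block $k$ consists of the rounds $t_k\le t<t_{k+1}$.

\medskip
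\noindent\textbf{Algorithm: HEDGE with signed step-sizes.}
Player $i$ starts with arbitrary scores $y_i(1)\in\R^{S_i}$ and with $\tau_i(1)=1$. In each block $k$:
\begin{enumerate}
\item Player $i$ draws a \emph{multiplier} $R_{i,k}\sim\nu$, independently of the past and of the other players, and uses throughout the block the step-size
\[
\gamma_i(t)=(R_{i,k}-1)\,\tau_i(t_k)/n_k .
\]
\item In every round $t$ of the block, the players independently draw actions $s_i(t)$ from the mixed strategies
\[
x_{ia}(t)=\frac{\exp y_{ia}(t)}{\sum_{b\in S_i}\exp y_{ib}(t)} .
\]
\item Player $i$ observes $\hat v_i(t)=v_i(s(t))+\xi_i(t)$ and updates
\begin{equation}
\label{eq:hedge}
\tag{HEDGE}
y_i(t+1)=y_i(t)+\gamma_i(t)\hat v_i(t),\qquad \tau_i(t+1)=\tau_i(t)+\gamma_i(t).
\end{equation}
\end{enumerate}
\medskip

Thus $\tau_i$ moves linearly from $\tau_i(t_k)$ to $R_{i,k}\tau_i(t_k)$ during block $k$, and it is always positive. Writing $R$ for a variable with law $\nu$, we assume:
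\begin{enumerate}
\item[(S1)] $\nu$ has full support in $(0,\infty)$, an atom at $1$, and no other atom.
\item[(S2)] $\E R^2<\infty$, and $\rho:=\E R^{-2}$ satisfies $\sum_k\big(n_k^{-1}+n_k\rho^k\big)<\infty$.
\end{enumerate}
In particular $\rho<1$.

As an example, fix $\beta\in[0,1/2)$, let $G$ be a standard Gaussian variable, and take
\begin{equation}
\label{eq:example}
n_k=2^k,\qquad
R=\begin{cases}1&\text{with probability }\pi,\\ 2^{1-\beta}e^{\varsigma G}&\text{otherwise.}\end{cases}
\end{equation}
For $\pi=\varsigma=0$ this is a standard schedule, with $\gamma_i(t)\asymp t^{-\beta}$. For all small $\pi,\varsigma>0$ we have $\rho<1/2$, so (S1) and (S2) hold. Pauses and negative steps can therefore be confined to an arbitrarily small fraction of the blocks.

Let $\F_t$ be the history just before $s(t)$ is drawn, including the current multipliers. Let $\G_k$ be the history just before the multipliers of block $k$ are drawn. The noise may depend on the history in any way, subject to
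\begin{align}
\E[\xi(t)\mid\F_t,s(t)]&=0,\tag{H1}\\
\E[\,|\xi(t)|^2\mid\F_t]&\le\sigma^2\quad\text{for some }\sigma<\infty.\tag{H2}
\end{align}
The case $\xi=0$ is included. This is the feedback model of \cite{CHM16}, except that (H1) conditions on $s(t)$ as well. Some such condition is needed for a global result. Without it the noise could cancel the randomness of the actions, and a fully mixed equilibrium would be a rest point under every schedule.

%======================================================================
\section{Analysis and results}
\label{sec:results}

\subsection{Statement of the results}

We start with the main result.

\begin{theorem}
\label{thm:main}
Consider a generic game with $N\ge3$ players that has a pure Nash equilibrium, and assume \textup{(S1), (S2), (H1)} and \textup{(H2)}. For every initialization, there is almost surely a strict equilibrium $s^*$ such that $s(t)=s^*$ for all large $t$ and
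\begin{equation}
\label{eq:rate}
1-x_{is_i^*}(t)=\exp\big(-(\Delta_i+o(1))\,\tau_i(t)\big)\longrightarrow0\qquad\text{for every }i.
\end{equation}
\end{theorem}

\begin{corollary}
\label{cor:rates}
Under the schedule \eqref{eq:example}, the step-sizes tend to zero and the rate \eqref{eq:rate} is $\exp(-t^{(1-\pi)(1-\beta)+o(1)})$. With the same $\nu$ and $n_k=(k+1)^2$, the rate is $\exp(-\exp(\Theta(t^{1/3})))$.
\end{corollary}

\begin{remark}[Bandit feedback]
Theorem~\ref{thm:main} also covers players who see only their own realized payoff. Let each player, with probability $\eps$, replace the intended action $s_i(t)$ by a uniformly random one. If this replacement is $a$, let $\hat v_{ia}(t)$ be $|S_i|/\eps$ times the realized payoff; in all other cases let it be $0$. Then (H1) and (H2) hold for the game $u^\eps$ in which $u_i^\eps(a;s_{-i})$ is the expected payoff of $a$ against opponents who intend to play $s_{-i}$. For small $\eps$, this game is generic and has the same strict equilibria as $u$. Hence the intended actions settle at a strict equilibrium of $u$.
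\end{remark}

Theorem~\ref{thm:main} is a consequence of the next result, which does not assume that a pure equilibrium exists.

\begin{theorem}
\label{thm:traps}
Consider a nondegenerate game, and assume \textup{(S1), (S2), (H1)} and \textup{(H2)}. For every initialization, almost surely, $\tau_i(t)\to\infty$ for all $i$ and the set of profiles played infinitely often is a minimal trap $B$. Moreover,
\[
x_{ia}(t)\le\exp\big(-(c_{ia}+o(1))\,\tau_i(t)\big)\qquad\text{for all $i$ and all }a\notin B_i .
\]
\end{theorem}

\begin{remark}
By \eqref{eq:trap}, a Nash equilibrium of the game restricted to a trap is an equilibrium of the whole game. So if a nondegenerate game has only one Nash equilibrium and that equilibrium is pure, it is the only minimal trap and play converges to it. This holds for two players as well.
\end{remark}

The proof of Theorem~\ref{thm:traps} rests on a difference between strict equilibria and other states. If play stays at $s^*$, the scores of player $i$ follow $\tau_i(t)v_i(s^*)$, and negative steps do no harm as long as $\tau_i$ remains large. If play keeps moving, a player can take positive steps at one profile and negative steps at another, and so acquire a signed belief. The difficulty is that acquiring a belief changes the player's own action and hence disturbs everybody else. We overcome this with a sequence of moves in which all these disturbances cancel (Lemma~\ref{lem:steer}).

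Traps are also an obstruction for other schedules. Call a family of real step-sizes $\gamma_i(t)$ \emph{admissible} if it is deterministic, or drawn independently of play, and $\tau_i(t)/\log t\to\infty$ for all $i$. This growth condition says precisely that the rate \eqref{eq:rate} is faster than any power of $t$. An admissible schedule may depend on the game.

\begin{theorem}
\label{thm:converse}
Let $B$ be a trap, and run \eqref{eq:hedge} with $\xi=0$ and any admissible schedule. From every initialization, with positive probability, $s(t)\in B$ for all $t$ and $x_{ia}(t)\to0$ for all $i$ and $a\notin B_i$. If the steps are nonnegative, this remains true when \eqref{eq:trap} holds only with ``$\le$''.
\end{theorem}

\begin{corollary}
\label{cor:equiv}
For a nondegenerate game, the following are equivalent.
\begin{enumerate}
\item[(a)] Every minimal trap is a strict equilibrium.
\item[(b)] Under \textup{(S1), (S2), (H1)} and \textup{(H2)}, hedge converges almost surely to a strict equilibrium from every initialization.
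\item[(c)] For some admissible schedule and some initialization, hedge with $\xi=0$ converges almost surely to a strict equilibrium.
\end{enumerate}
\end{corollary}

\begin{remark}[Negative steps and a third player are both needed]
\label{rem:sharp}
Let $S_i=\{-1,0,1\}$. Action $0$ pays $2$ if everybody chooses it and $-2$ otherwise. An action $s_i=\pm1$ pays $s_1s_2$ if $i=1$, and $-s_is_1$ if $i\ge2$. The profile $(0,\dots,0)$ is a strict equilibrium. The set $B=\{-1,1\}^N$ contains no pure equilibrium, and on $B$ action $0$ is strictly worse than action $1$. These facts survive small perturbations of the payoffs. By Theorem~\ref{thm:converse}, for every $N$ there is thus an open set of games with a strict equilibrium in which every admissible \emph{nonnegative} schedule fails.

For $N=2$, condition \eqref{eq:trap} for $B$ is a nonsingular system of two linear equations in two unknowns, solved by $\lambda=(\frac12,\frac12)$ and $c=2$. So $B$ remains a trap after perturbation, and \emph{every} admissible schedule fails on an open set of two-player games with a strict equilibrium.
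\end{remark}

Negative steps can be costly against adversarial opponents. To control regret, we confine them to short bursts. Let $\nu$ satisfy (S1), $\E R^2<\infty$ and $\rho<1$. In \emph{epoch} $m=1,2,\dots$, each player does the following.
\begin{enumerate}
\item[(E1)] If $|y_i|>m^2$, replace $y_i$ by $m^2y_i/|y_i|$.
\item[(E2)] Run hedge for $2^m$ rounds with the constant step $m2^{-m/2}$.
\item[(E3)] Set $\tau_i=m2^{m/2}$, and run blocks $k=0,\dots,m-1$ of the algorithm of Section~\ref{sec:hedge} with $n_k=\lceil2^{m/4}\rceil(k+1)^2$.
\end{enumerate}

\begin{theorem}
\label{thm:regret}
Assume \textup{(H1)} and \textup{(H2)}. A player who follows \textup{(E1)--(E3)} has, against arbitrary opponents,
\[
\E\max_{a\in S_i}\sum_{t\le T}\big[u_i(a;s_{-i}(t))-u_i(s(t))\big]=O(\sqrt T\log T).
\]
If all players follow this rule in a nondegenerate game, play is almost surely confined to a minimal trap from some round on. In the games of Theorem~\ref{thm:main}, it is therefore eventually constant at a strict equilibrium.
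\end{theorem}

\subsection{Proofs}
\label{sec:proofs}

We work with the normalized scores $q_i=y_i/\tau_i$. If $\bar v_{i,k}$ is the average of $\hat v_i$ over block $k$, then
\begin{equation}
\label{eq:q}
q_i(t_{k+1})=R_{i,k}^{-1}\,q_i(t_k)+\big(1-R_{i,k}^{-1}\big)\,\bar v_{i,k}.
\end{equation}
For each trap $B$, fix the data in \eqref{eq:trap} and define
\[
g_{ia}(y_i)=\frac1{c_{ia}}\Big(\sum_{b\in B_i}\lambda_b^{ia}y_{ib}-y_{ia}\Big),\qquad
D_B(q)=\max_{i,\;a\notin B_i}|g_{ia}(q_i)-1|,
\]
with $D_S=0$. Since $\sum_{b\in B_i}e^{y_{ib}}\ge\exp(\sum_b\lambda^{ia}_by_{ib})$, we have
\begin{equation}
\label{eq:g}
g_{ia}(v_i(s))=1\ \text{ for }s\in B,\qquad
x_{ia}\le\frac{x_{ia}}{\sum_{b\in B_i}x_{ib}}\le e^{-c_{ia}g_{ia}(y_i)} .
\end{equation}

\medskip
\noindent\textit{Step 1: Steering an idealized process.}
A \emph{configuration} is a family $\omega=(y_i,\tau_i)_i$ with all $\tau_i>0$. It is \emph{strict} if each $y_i$ has a unique maximizer, called the \emph{leader} of player $i$. The leaders then form the profile $s(\omega)$. For $w>-\tau_i$, the \emph{move} $(i,w)$ replaces $(y_i,\tau_i)$ by
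\[
\big(y_i+w\,v_i(s(\omega)),\ \tau_i+w\big)
\]
and leaves the other players unchanged. In terms of $q_i$, this is \eqref{eq:q} with multiplier $1+w/\tau_i$ and with $v_i(s(\omega))$ in place of $\bar v_{i,k}$. A \emph{word} is a finite sequence of moves. It is \emph{legal} from $\omega$ if all the configurations along it are strict. We use three facts.
\begin{itemize}
\item \emph{Scaling.} Multiplying $(y_i,\tau_i)$ and all the weights $w$ of player $i$ by one positive constant changes neither legality nor the profiles.
\item \emph{Openness.} A legal word stays legal, with the same sequence of profiles, under small changes of its weights and of its starting configuration.
\item \emph{Reversibility.} The move $(i,-w)$ undoes $(i,w)$, because $v_i$ does not depend on the action of player $i$. So each legal word $P$ has a legal inverse $P^{-1}$.
\end{itemize}

\begin{lemma}
\label{lem:steer}
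Let the game be nondegenerate and let $\eps>0$. For every strict configuration, there are a minimal trap $B$ and a legal word from that configuration that visits every profile of $B$ and ends with $D_B(q)<\eps$.
\end{lemma}

\begin{proof}
Write $s\to s'$ if, from \emph{every} strict configuration with profile $s$, some legal word leads to a configuration with profile $s'$. This relation is reflexive and transitive. Hence every profile leads to a \emph{terminal class}: a nonempty set $\Cl$ whose elements lead to one another and to nothing else. If $b_i(s)$ is the best reply to $s_{-i}$, a move $(i,L)$ with $L$ large shows that
\begin{equation}
\label{eq:br}
s\to(b_i(s);s_{-i}).
\end{equation}
The key claim is that, for a terminal class $\Cl$,
\begin{equation}
\label{eq:signed}
s\to(a;s_{-i})\qquad\text{for all }s\in\Cl,\text{ all }i\text{ and all }a\in E_i(\Cl).
\end{equation}

To prove it, let $\mu$ be a signed belief on $\Cl$ such that $a$ is the unique maximizer of $v_i(\mu)$. Let $\omega=(y_j,\tau_j)_j$ be a strict configuration with profile $s$. Let $\omega^\circ$ be $\omega$ with the data of player $i$ replaced by $(v_i(s),1)$. This configuration is strict, and its profile $(b_i(s);s_{-i})$ lies in $\Cl$ by \eqref{eq:br}. So for each $r\in\Cl$ there is a legal word $P_r$ from $\omega^\circ$ to a configuration with profile $r$. Let $W_h$ be the concatenation, over all $r\in\Cl$, of the words
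\[
P_r,\quad (i,\,h\mu(r)),\quad P_r^{-1}.
\]
The word $W_0$ is legal from $\omega^\circ$. By openness, we can fix $h>0$ so small that $W_h$ is legal from $\omega^\circ$ with the same sequence of profiles. The increment caused by a move depends only on the move and the current profile, so the moves of $P_r$ and $P_r^{-1}$ still cancel in pairs. The net effect of $W_h$ is thus to add $(hv_i(\mu),h)$ to the data of player $i$ and to leave every other player exactly as before.

Now start from $\omega$, make the move $(i,L)$, and rescale player $i$ by $1/L$. That player's data become
\[
\big(v_i(s)+y_i/L,\ 1+\tau_i/L\big),
\]
so the configuration tends to $\omega^\circ$ as $L\to\infty$. For large $L$, the word $W_h$ is legal from here too and has the same net effect. After it the opponents' leaders are again $s_{-i}$. The move $(i,-1)$ then leaves player $i$ with
\[
\big(hv_i(\mu)+y_i/L,\ h+\tau_i/L\big),
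\]
whose leader is $a$ if $L$ is large. This proves \eqref{eq:signed}.

Changing one coordinate at a time in \eqref{eq:signed}, we see that $\Cl$ contains $B'=\prod_iE_i(\Cl)$. This set is nonempty because there are no ties. Also $E_i(B')\subseteq E_i(\Cl)=B_i'$, so $B'$ is a trap by nondegeneracy. Hence every terminal class contains a minimal trap.

From the given configuration, go to a terminal class and visit in turn all the profiles of a minimal trap $B$ inside it. Then let players $1,\dots,N$ each make one move of large weight. These moves are best replies, so the profile stays in $B$. Each $q_i$ ends arbitrarily close to $v_i(s)$ for some $s\in B$, and \eqref{eq:g} gives $D_B(q)<\eps$.
\end{proof}

\noindent\textit{Step 2: Staying in a trap.}
We return to the stochastic process. Conditionally on $\G_k$, its future is a process of the same kind, with block lengths $n_k,n_{k+1},\dots$ and different initial data. We therefore allow arbitrary values $\tau_i(1)>0$ from now on, and put
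\[
\delta=\sum_{k\ge0}\Big(\frac1{n_k}+\frac{n_k\rho^k}{\min_i\tau_i(1)^2}\Big).
\]
The letter $C$ denotes constants that depend only on the game, $\nu$ and $\sigma$. They do not depend on the block lengths or the initial data.

Since $\E\,\tau_i(t_k)^{-2}=\rho^k\tau_i(1)^{-2}$ and $\tau_i$ is monotone within each block,
\begin{equation}
\label{eq:tau}
\sum_{t\ge1}\E\,\tau_i(t)^{-2}\le2\delta .
\end{equation}
By \eqref{eq:q} and Minkowski's inequality, the $L^2$ norm of $|q_i(t_{k+1})|$ is at most $\sqrt\rho$ times that of $|q_i(t_k)|$, plus $C$. Hence
\begin{equation}
\label{eq:tight}
\sup_k\E|q(t_k)|^2\le C\big(1+|q(1)|^2\big).
\end{equation}

\begin{lemma}
\label{lem:lock}
Let $B$ be a trap. With probability at least $1-C\big(D_B(q(1))^2+\delta\big)$, we have $s(t)\in B$ and $D_B(q(t))\le1/2$ for all $t\ge1$.
\end{lemma}

\begin{proof}
For $a\notin B_i$, let
\[
Z_{ia}(t)=g_{ia}(y_i(1))-\tau_i(1)+\sum_{j<t}\gamma_i(j)\,g_{ia}(\xi_i(j)).
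\]
Let $T$ be the first round with $s(T)\notin B$. By \eqref{eq:g}, $Z_{ia}(t)=g_{ia}(y_i(t))-\tau_i(t)$ for $t\le T$. Let $\Omega_t\in\F_t$ be the event that $|Z_{ia}(t)|\le\tau_i(t)/2$ for all $i$ and $a\notin B_i$. By Lemma~\ref{lem:noise} and Markov's inequality, the probability that some $\Omega_t$ fails is at most $C(D_B(q(1))^2+\delta)$.

On $\Omega_t\cap\{T\ge t\}$, \eqref{eq:g} gives $x_{ia}(t)\le e^{-c_{ia}\tau_i(t)/2}\le C\tau_i(t)^{-2}$. So $\sum_t\Prob(\Omega_t\cap\{T=t\})\le C\delta$ by \eqref{eq:tau}. The two bounds together prove the lemma.
\end{proof}

\noindent\textit{Step 3: Reaching a trap.}

\begin{proposition}
\label{prop:capture}
Let the game be nondegenerate. For every $A>0$ there are $p,\delta_*>0$ and $K\in\mathbb N$, depending only on $A$, the game, $\nu$ and $\sigma$, with the following property. If $|q(1)|\le A$ and $\delta\le\delta_*$, then with probability at least $p$ there is a minimal trap $B$ such that:
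\begin{enumerate}
\item[(a)] every profile of $B$ is played before round $t_K$;
\item[(b)] $s(t)\in B$ and $D_B(q(t))\le1/2$ for all $t\ge t_K$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $\eps>0$ with $C\eps^2\le1/4$, where $C$ is the constant of Lemma~\ref{lem:lock}. Let
\[
Q=\{(v_1(r^1),\dots,v_N(r^N)):\ r^1,\dots,r^N\in S\}.
\]
This is a finite set of normalized scores, all of them strict. For each point of $Q$, fix a word and a minimal trap as in Lemma~\ref{lem:steer}, and express the word in terms of multipliers. Append at least one move with multiplier $1$ to each word, so that all the words have the same length $J$.

By continuity, there is $\eta>0$, smaller than half of every multiplier in these words, with the following property. Suppose that we start within $\eta$ of a point of $Q$, follow its word with multipliers within $\eta$ of the prescribed ones, and displace the mover's $q_i$ by at most $\eta$ after each move. Then the sequence of profiles is unchanged, each leader is always ahead by at least $\eta$ in $q_i$, and finally $D_B(q)<\eps$.

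Let $U=\max_{i,s}|u_i(s)|$, choose $L\ge2$ with $(A+2U+1)/L\le\eta/2$, and put $K=2N+J$.

Call block $k$ a \emph{solo} of player $i$ if $R_{j,k}=1$ for all $j\ne i$. The opponents' mixed strategies are constant during a solo. For $\kappa<1/2$, call a player \emph{$\kappa$-pure} if some action, necessarily the leader, has probability at least $1-\kappa$. Suppose that all players are $\kappa$-pure at the start of a solo of $i$, with leaders $s$. Then $s$ is played in the first round with probability at least $1-N\kappa$, and
\begin{equation}
\label{eq:track}
\E\big[\,|\bar v_{i,k}-v_i(s)|\ \big|\ \F_{t_k}\big]\le C\big(\kappa+n_k^{-1/2}\big).
\end{equation}
Call such a solo \emph{accurate} if $s$ is played in its first round and
\[
|1-R_{i,k}^{-1}|\,|\bar v_{i,k}-v_i(s)|\le\eta/2 .
\]

We ask the first $K$ blocks to go as follows.
\begin{enumerate}
\item[(i)] Players $1,\dots,N$ each have a solo with multiplier in $[2,3]$, in which $|\bar v_{i,k}|\le U+1$ and after which the player is $\kappa$-pure. Afterwards $|q|\le A+U+1$.
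\item[(ii)] Players $1,\dots,N$ each have an accurate solo with multiplier in $[L,L+1]$. By \eqref{eq:q} and the choice of $L$, each such solo brings $q_i$ within $\eta$ of some $v_i(s)$. Afterwards $q$ is within $\eta$ of a point of $Q$.
\item[(iii)] The next $J$ blocks are accurate solos that follow the word of that point, with multipliers within $\eta$ of the prescribed ones.
\end{enumerate}

Fix one of these blocks, and suppose that the earlier ones went as asked. By (S1), the requested multipliers occur with conditional probability at least some $p_0>0$ that does not depend on $\kappa$ or $\delta$. We claim that, given these multipliers, the rest of the request is met with probability at least $1/2$, provided that first $\kappa$ and then $\delta_*$ are chosen small enough. Note that
\[
n_k\ge1/\delta\qquad\text{and}\qquad\tau_i(1)^2/n_k\ge\rho^K/\delta\qquad\text{for }k<K.
\]
In phase (i), the claim follows from Lemma~\ref{lem:ties} and Chebyshev's inequality.

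For phases (ii) and (iii), all requested multipliers lie in a fixed compact subset of $(0,\infty)$. So $\tau_j(t_k)$ is at least a fixed multiple of $\tau_j(1)$, and it is large when $\delta$ is small. A player who has already had the solo of phase (ii) has a leader ahead by at least $\eta\tau_j(t_k)$ in $y_j$, and is therefore $\kappa$-pure. The other players are still $\kappa$-pure from phase (i). The claim now follows from \eqref{eq:track} and Markov's inequality.

Thus all $K$ blocks go as asked with probability at least $(p_0/2)^K$. In that case (a) holds and $D_B(q(t_K))<\eps$. Moreover, the parameter $\delta$ of the process restarted at block $K$ is at most a fixed multiple of the original one. If $\delta_*$ is small, Lemma~\ref{lem:lock} gives (b) with conditional probability at least $1/2$. We may take $p=(p_0/2)^K/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:traps}]
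By \eqref{eq:tau}, $\tau_i(t)\to\infty$ almost surely. Let $\delta_k$ be the parameter $\delta$ of the process restarted at block $k$. By (S2),
\[
\E\delta_k\le\eps_k:=\sum_{l\ge k}\big(n_l^{-1}+Nn_l\rho^l\big)\longrightarrow0 .
\]
By \eqref{eq:tight} and Fatou's lemma, $\liminf_k\big(|q(t_k)|^2+\delta_k/\eps_k\big)<\infty$ almost surely. So there is almost surely a subsequence along which $q(t_k)$ is bounded and $\delta_k\to0$.

Let $\mathcal A_k$ be the event that, for some minimal trap $B^k$, every profile of $B^k$ is played at or after round $t_k$ and play is eventually confined to $B^k$. Proposition~\ref{prop:capture}, applied for all integers $A$, shows that $\limsup_k\Prob(\mathcal A_k\mid\G_k)>0$ almost surely. By L\'evy's zero-one law, for each $l$ the probabilities $\Prob(\bigcup_{j\ge l}\mathcal A_j\mid\G_k)$ converge to the indicator of $\bigcup_{j\ge l}\mathcal A_j$. This indicator must therefore be $1$. Hence infinitely many $\mathcal A_k$ occur almost surely.

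Let $B$ be the trap of one of these events. For every sufficiently late $\mathcal A_k$ that occurs, the profiles of $B^k$ are played at times when play is confined to $B$. So $B^k\subseteq B$, and $B^k=B$ by minimality. It follows that $B$ is exactly the set of profiles played infinitely often.

Only finitely many rounds are played outside $B$. By \eqref{eq:g} and Lemma~\ref{lem:noise},
\begin{equation}
\label{eq:growth}
g_{ia}(y_i(t))=\tau_i(t)+O(1)+\sum_{j<t}\gamma_i(j)\,g_{ia}(\xi_i(j))=(1+o(1))\,\tau_i(t).
\end{equation}
The bound on $x_{ia}(t)$ now follows from \eqref{eq:g}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}]
By Proposition~\ref{prop:generic}, the trap in Theorem~\ref{thm:traps} is a strict equilibrium $\{s^*\}$. Then \eqref{eq:growth} reads
\[
y_{is_i^*}(t)-y_{ia}(t)=\big(u_i(s^*)-u_i(a;s^*_{-i})+o(1)\big)\tau_i(t),
\]
which gives \eqref{eq:rate}.

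For the corollary, the law of large numbers gives $k^{-1}\log\tau_i(t_k)\to\alpha\log2$, where $\alpha=(1-\pi)(1-\beta)<1$. If $n_k=2^k$, then $t_k=2^k$, so $\tau_i(t)=t^{\alpha+o(1)}$ and $|\gamma_i(t)|\le t^{\alpha-1+o(1)}$. If $n_k=(k+1)^2$, then $t_k\sim k^3/3$, so $\log\tau_i(t)=\Theta(t^{1/3})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse} and Corollary~\ref{cor:equiv}]
Condition on the schedule. If $s(j)\in B$ for all $j<t$, then
\[
g_{ia}(y_i(t))\ge\ell_{ia}(t):=g_{ia}(y_i(1))+\tau_i(t)-\tau_i(1).
\]
For a trap this holds with equality, whatever the signs of the steps. In the second case of the theorem it holds because $g_{ia}(v_i(s))\ge1$ on $B$ and the steps are nonnegative. By the last inequality in \eqref{eq:g},
\[
\Prob\big(s(t)\in B\text{ for all }t\big)\ge\prod_{t\ge1}\prod_i\Big(1+\sum_{a\notin B_i}e^{-c_{ia}\ell_{ia}(t)}\Big)^{-1}.
\]
The product is positive because $\ell_{ia}(t)/\log t\to\infty$. On this event, $x_{ia}(t)\le e^{-c_{ia}\ell_{ia}(t)}\to0$.

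In the corollary, (a) implies (b) by Theorem~\ref{thm:traps}, and (b) implies (c) because the schedule \eqref{eq:example} is admissible. If (a) fails, some minimal trap contains no strict equilibrium, so (c) fails by the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Let $\gamma=m2^{-m/2}$. At the start of (E2), we have $-\log x_{ia}\le2m^2+\log|S_i|$ for every $a$. The standard one-step inequality for hedge (see \cite[Appendix~A]{CHM16}) is
\[
\gamma\big(\hat v_{ia}(t)-\langle\hat v_i(t),x_i(t)\rangle\big)\le\log x_{ia}(t+1)-\log x_{ia}(t)+\tfrac12\gamma^2|\hat v_i(t)|^2 .
\]
Summing over any initial segment of (E2) gives
\[
\max_a\sum_t\big(\hat v_{ia}(t)-\langle\hat v_i(t),x_i(t)\rangle\big)\le\frac{2m^2+\log|S_i|}{\gamma}+\frac\gamma2\sum_t|\hat v_i(t)|^2 ,
\]
and the right side has expectation $O(m2^{m/2})$. Stage (E3) lasts $O(m^32^{m/4})$ rounds. Passing from observed to true payoffs, and from $x_i(t)$ to $s_i(t)$, adds finitely many martingales of $L^2$ norm $O(\sqrt T)$. Summing over $m\le1+\log_2T$ proves the regret bound.

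We turn to self-play. Say that epoch $m$ is \emph{locked in} the trap $B$ if, after (E1), $g_{ia}(y_i)\ge m^{5/4}$ for all $i$ and $a\notin B_i$. All estimates below are conditional on the history before epoch $m$, and uniform in that history.

Stage (E3) is an initial segment of a process with $\delta=O(2^{-m/4})$, and it starts with $\E|q|^2\le C$. By \eqref{eq:tight}, it ends with $\E|q|^2\le C$, and also with $\E\tau_i^{-2}\le2^{-m}$. So, except with probability $O(m^{-3/2})$, the epoch ends with $|q|\le m^{3/4}/2$ and $\tau_i\ge2(m+1)^{5/4}$ for all $i$. If in addition it ends with $D_B(q)\le1/2$, then after the next rescaling
\[
g_{ia}(y_i)\ge\tfrac12\min\big\{\tau_i,\ (m+1)^2/|q_i|\big\}\ge(m+1)^{5/4},
\]
so that epoch $m+1$ is locked in $B$. Choose $A$ so that (E3) starts with $|q|\le A$ with probability at least $1/2$. By Proposition~\ref{prop:capture}, for all large $m$, epoch $m+1$ is locked in some minimal trap with probability at least $p/3$.

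Now suppose that epoch $m$ is locked in $B$. If the first $j$ rounds of (E2) are played in $B$, then after them $g_{ia}(y_i)=g^0+\gamma(j+M_j)$. Here $m^{5/4}\le g^0\le Cm^2$, and $M_j$ is the martingale formed by the sums of $g_{ia}(\xi_i)$. Doob's inequality on the ranges $j\le2^lh$, $l=0,1,\dots$, gives
\[
\Prob(j+M_j\le-h\text{ for some }j)\le\sum_{l\ge0}\frac{C2^lh}{(2^{l-1}h)^2}=O(1/h).
\]
Take $h=m^{5/4}/(2\gamma)$. Except with probability $O(2^{-m/2})$, all the $g_{ia}(y_i)$ then stay above $m^{5/4}/2$ during (E2) for as long as play stays in $B$. By \eqref{eq:g}, play leaves $B$ during (E2) with probability $O(2^{-m/2}+2^me^{-cm^{5/4}})$ for some $c>0$.

If it does not leave, (E3) starts with
\[
g_{ia}(q_i)-1=\frac{g^0+\gamma M_{2^m}}{m2^{m/2}},
\]
and the right side has second moment $O(m^22^{-m})$. By Lemma~\ref{lem:lock}, the probability that (E3) then leaves $B$ or ends with $D_B(q)>1/2$ is $O(2^{-m/4})$. Altogether, with probability $1-O(m^{-3/2})$, epoch $m$ is played in $B$ and epoch $m+1$ is again locked in $B$.

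These errors are summable. So at the start of every late epoch, the conditional probability of eventual confinement to a minimal trap is at least $p/4$. By L\'evy's zero-one law, this event has probability one.
\end{proof}

%======================================================================
\section{Conclusions}
\label{sec:conclusions}

In generic games with a pure equilibrium and at least three players, the local convergence theorem of \cite{CHM16} becomes a global, almost sure one once the players use independent signed step-sizes. In nondegenerate games, traps mark exactly what an admissible schedule can guarantee.

Our rates are asymptotic. The proof waits for a rare pattern of multipliers, and it gives no useful bound on the time before the exponential phase begins. Some exponential dependence on $N$ is unavoidable for uncoupled procedures \cite{HM10}, and ordinary hedge can have exponentially long transients even in potential games \cite{APPS26}. It would be interesting to know how short a signed schedule can make this transient. We have also assumed that the players share the block boundaries, and we do not know whether the theorem holds for players with unrelated clocks.

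%======================================================================
\appendix
\section{Auxiliary results}
\label{app:aux}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
We discard finitely many semialgebraic null sets of games. The closure of their union is then null as well. First discard the games with ties.

(a) Fix a nonempty product set $B$, a player $i$ and an action $a\notin B_i$. Let $V$ be the affine space $\{v_i(\mu):\mu\text{ a signed belief on }B\}$, and let
\[
c=\inf_{w\in V}\max_{b\in B_i}(w_b-w_a)\in[-\infty,\infty).
\]
Adding a constant to $u_i(a;\cdot)$ is possible in both spaces of games, and it lowers $c$ by that constant. So the games with $c=0$ form a null set, which we discard.

Now suppose that $E_i(B)\subseteq B_i$. Since there are no ties, no difference $w_b-w_{b'}$ with $b\ne b'$ vanishes identically on $V$. The vectors with distinct entries are therefore dense in $V$, and each of them has its maximizer in $B_i$. Hence $c\ge0$, and so $c>0$. By linear programming duality, there is a probability vector $\lambda$ on $B_i$ with
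\[
\inf_{w\in V}\Big(\sum_b\lambda_bw_b-w_a\Big)=c .
\]
An affine function that is bounded below on an affine space is constant. This gives \eqref{eq:trap}.

(b) Let $k_i=|B_i|$. For $a\notin B_i$, consider the $k_i$ functions $u_i(b;\cdot)-u_i(a;\cdot)$, $b\in B_i$, restricted to $B_{-i}$. As the game varies, they range freely over a vector space that contains the constants. Its dimension is
\[
d_i=\prod_{j\ne i}k_j\quad\text{(all games)},\qquad d_i=1+\sum_{j\sim i}(k_j-1)\quad\text{(polymatrix games)}.
\]
If $k_i<d_i$, then these functions together with the constant $1$ are linearly independent outside a proper algebraic set, which we discard. But \eqref{eq:trap} is a linear dependence among them. So in every trap of a remaining game, each player $i$ satisfies
\begin{equation}
\label{eq:count}
B_i=S_i\qquad\text{or}\qquad k_i\ge d_i .
\end{equation}
Call player $i$ \emph{restricted} if $B_i\ne S_i$. We show that a trap either is a singleton or contains every pure equilibrium. This implies (b).

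Consider first the space of all games. If at most one player $i$ is restricted, then $B_{-i}=S_{-i}$. Since $B_i$ contains all best replies to $B_{-i}$, the trap contains every pure equilibrium. If two players $i$ and $j$ are restricted, multiplying their inequalities in \eqref{eq:count} shows that $k_l=1$ for every other player $l$. Such a player exists because $N\ge3$, and is restricted because $|S_l|\ge2$. Then $1=k_l\ge k_ik_j$, so $B$ is a singleton.

In the polymatrix case, put $e_i=k_i-1$. Each restricted player has $e_i\ge\sum_{j\sim i}e_j$. All action sets have the same size, so the neighbors of an unrestricted player are unrestricted. By connectedness, either $B=S$ or everybody is restricted. In the second case, summing the inequalities gives $\sum_i(\deg i-1)e_i\le0$. A connected graph on at least three nodes has a node of degree at least $2$, and $e_i=0$ at that node. Finally, $e_i=0$ forces $e_j=0$ for all $j\sim i$. Hence $B$ is a singleton.
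\end{proof}

The next lemma shows that the accumulated noise is small compared with $\tau_i$, even though $\tau_i$ is not monotone. The martingale inequalities used below can be found in \cite{HH80}.

\begin{lemma}
\label{lem:noise}
Let $g$ be one of the functionals $g_{ia}$, and let $Z(t)=Z(1)+\sum_{j<t}\gamma_i(j)g(\xi_i(j))$ with $Z(1)$ deterministic. Then
\[
\sum_{k\ge0}\E\max_{t_k\le t\le t_{k+1}}\frac{Z(t)^2}{\tau_i(t)^2}\le C\Big(\frac{Z(1)^2}{\tau_i(1)^2}+\sum_{k\ge0}\frac1{n_k}\Big).
\]
In particular, $Z(t)/\tau_i(t)\to0$ almost surely.
\end{lemma}

\begin{proof}
Let $z_k=Z(t_k)/\tau_i(t_k)$ and $R=R_{i,k}$. Let $\bar\zeta$ be the average of $g(\xi_i)$ over block $k$. Let $\zeta^*$ be the largest absolute partial sum of $g(\xi_i)$ in that block, divided by $n_k$. Given $\F_{t_k}$, the variable $\bar\zeta$ has mean zero, and by Doob's inequality both $\bar\zeta$ and $\zeta^*$ have second moment at most $C/n_k$.

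We have $z_{k+1}=z_k/R+(1-1/R)\bar\zeta$, and $R$ is independent of $z_k$. Hence $\E z_{k+1}^2\le\rho\,\E z_k^2+C/n_k$. Since $\rho<1$, it follows that $\sum_k\E z_k^2\le C(z_0^2+\sum_kn_k^{-1})$.

Within the block, $\tau_i(t)\ge\min\{1,R\}\,\tau_i(t_k)$. Therefore
\[
|Z(t)|/\tau_i(t)\le\max\{1,R^{-1}\}\big(|z_k|+|R-1|\,\zeta^*\big).
\]
Since $\E R^2$ and $\E R^{-2}$ are finite, the right side has second moment at most $C(\E z_k^2+n_k^{-1})$. Summing over $k$ completes the proof.
\end{proof}

The last two lemmas show that a solo breaks ties. Small-ball estimates of the following type are known \cite{GPZ14,AZ16}. We include a proof because only second moments are available here.

\begin{lemma}
\label{lem:ball}
Fix $\theta,b>0$. Let $M_n=X_1+\dots+X_n$ be a martingale whose increments satisfy $\E[\,|X_j|\mid\text{past}\,]\ge\theta$ and $\E[X_j^2\mid\text{past}\,]\le b$. Then $\sup_z\Prob(|M_n-z|\le w)\to0$ as $n/(1+w^2)\to\infty$, uniformly over all such martingales.
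\end{lemma}

\begin{proof}
By Burkholder's inequality and Cauchy--Schwarz, for an absolute constant $c>0$,
\[
\|M_m\|_{3/2}\ge c\,\E\Big(\sum_{j\le m}X_j^2\Big)^{1/2}\ge\frac c{\sqrt m}\sum_{j\le m}\E|X_j|\ge c\theta\sqrt m .
\]
Let $Y=M_m-z$. Its $L^{3/2}$ norm is at least $|\E Y|=|z|$, and also at least $\|M_m\|_{3/2}-|z|$. So $3\|Y\|_{3/2}\ge c\theta\sqrt m+|z|$, while $\|Y\|_2\le\sqrt{bm}+|z|$. The two norms are thus comparable. H\"older's inequality gives
\[
(1-2^{-3/2})\,\|Y\|_{3/2}^{3/2}\le\|Y\|_2^{3/2}\;\Prob\big(|Y|\ge\tfrac12\|Y\|_{3/2}\big)^{1/4}.
\]
Hence there are $\kappa,p>0$, depending only on $\theta$ and $b$, such that
\begin{equation}
\label{eq:far}
\Prob\big(|M_m-z|\ge\kappa\sqrt m\big)\ge p\qquad\text{for all $m\ge1$ and all }z.
\end{equation}

Let $f(n)$ be the supremum of $\Prob(|M_n-z|\le w)$ over all $z$ and all such martingales. Suppose that $1\le l\le n/2$ and $w\le\kappa\sqrt n/5$, and apply \eqref{eq:far} with $m=n-l$. On the event in \eqref{eq:far}, ending within $w$ of $z$ requires $|M_n-M_{n-l}|\ge\kappa\sqrt n/2$. On its complement, the conditional probability of ending there is at most $f(l)$. By Chebyshev's inequality,
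\[
f(n)\le(1-p)f(l)+\frac{4bl}{\kappa^2n}.
\]
Take $l=\lfloor\eps n\rfloor$ with $\eps\le1/2$, and iterate $r$ times. This is allowed once $n/(1+w^2)$ is large in terms of $\eps$ and $r$, and it gives $f(n)\le(1-p)^r+4b\eps/(\kappa^2p)$. Since $\eps$ and $r$ are arbitrary, the lemma follows.
\end{proof}

\begin{lemma}
\label{lem:ties}
Let the game have no ties, and let $H>0$. Condition on $\G_k$ and on block $k$ being a solo of player $i$ with multiplier in $[2,3]$. Put $n=n_k$ and $\tau=\tau_i(t_k)$. The probability that two entries of $y_i(t_{k+1})$ are within $H$ of each other tends to $0$ as $n\to\infty$ and $\tau^2/n\to\infty$, uniformly in the history and in the noise process.
\end{lemma}

\begin{proof}
Let $2\theta>0$ be the smallest difference between two entries of any $v_i(s)$. Fix actions $a\ne b$, and put $d(t)=\hat v_{ia}(t)-\hat v_{ib}(t)$. The opponents' strategies are constant during the block, so $\mu=\E[d(t)\mid\F_t]$ is constant and is determined by $\G_k$. At the end of the block,
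\[
y_{ia}-y_{ib}=z+(R-1)\,\tau\,(\mu+M_n/n),
\]
where $z$ is the initial difference and $M_n$ is the sum of $d(t)-\mu$ over the block. By (H2), these martingale increments have conditional second moment at most $C$.

Suppose first that $|\mu|\ge\theta$. Then $|y_{ia}-y_{ib}|\le H$ forces $R$ to lie within $(H/\tau+2|M_n|/n)/\theta$ of the number $1-z/(\tau\mu)$. This radius tends to $0$ in probability, and $\nu$ has no atom in $[2,3]$. So the probability of this event tends to $0$ uniformly.

Suppose next that $|\mu|<\theta$. By (H1) and Jensen's inequality,
\[
\E\big[\,|d(t)-\mu|\ \big|\ \F_t,s(t)\big]\ge|v_{ia}(s(t))-v_{ib}(s(t))|-|\mu|\ge\theta .
\]
Given $R$, the event $|y_{ia}-y_{ib}|\le H$ forces $M_n$ to lie within $w=Hn/\tau$ of a fixed number. Since $(1+w^2)/n=1/n+H^2n/\tau^2\to0$, Lemma~\ref{lem:ball} applies.

A union bound over the pairs $a\neq b$ completes the proof.
\end{proof}

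%======================================================================
\end{document}
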